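# Multi-Agent Meta-Reinforcement Learning: The Limits of Equilibrium Similarity in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning accelerates multi-agent reinforcement learning by starting each new game from a policy learned on related games. We ask how large the acceleration can be when every game has a Markov perfect equilibrium within KL divergence $D$ of a common policy. In our model, each round reveals the players' exact Q-values, and the output is a mixture of Markov policies. Suppose there are $S$ states, polynomially many actions, and a fixed number of players and steps (at least two of each). For accuracies $\varepsilon$ below $\sqrt D$ by a logarithmic factor, we prove that finding an $\varepsilon$-coarse correlated equilibrium takes
$$\widetilde\Omega\big(\min\{S+D/\varepsilon^2,\ \varepsilon^{-2/3}\}\big)$$
rounds per game. This holds for randomized, centralized meta-learners after any number of tasks. The term $D/\varepsilon^2$ is needed even in bimatrix games *all* of whose Nash equilibria are close to the common policy. Conversely, $\widetilde O(S+D/\varepsilon^2)$ rounds suffice once the common policy is known. The complexity is therefore $\widetilde\Theta(S+D/\varepsilon^2)$ whenever this quantity is at most $\varepsilon^{-2/3}$.

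## 1 Introduction

Agents in a changing environment face a stream of related games. A natural way to reuse experience is to learn an initial policy from past games and adapt it to each new one [5]. If the equilibria of the games lie close together, one expects the adaptation to be fast.

Mao et al. [12] developed a theory of this approach for multi-agent reinforcement learning (MARL). In general-sum Markov games, their rate depends on the KL divergence from the *best responses in hindsight* to the initial policy. If this divergence is at most $D$, tuning the learning rate in their Theorem 5 gives a coarse correlated equilibrium (CCE) with gap $\widetilde O((D/T)^{2/3})$ after $T$ rounds, regardless of the number of states.

Hindsight best responses, however, depend on the algorithm's trajectory as well as on the game. In the zero-sum case, [12] motivates them as approximations of equilibrium policies, and it leaves other similarity metrics to future work. This raises the question of what closeness of the equilibria themselves is worth in general-sum games.

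In this paper, we study that question for arbitrary learners in the full-information model of [12]. From now on, $D$ bounds the divergence from an equilibrium to the initial policy. The initial policy then has gap $O(\sqrt D)$ before any learning, and the issue is how fast this gap can be reduced. The numbers of players and steps are treated as constants in this section.

**Contributions.** 1) In bimatrix games with $\mathrm{poly}(T/D)$ actions, every learner has worst-case gap $\widetilde\Omega(\sqrt{D/T})$ for $T\le D^{-1/2}$, even if all Nash equilibria are close to the initial policy (Section 3.1). Zero-sum matrix games admit the faster rate $\widetilde O(\sqrt D/T)$. 2) State transitions can remove even this gain. In two-step games with a nearby equilibrium, learners that output mixtures of Markov policies have worst-case gap $\widetilde\Omega(\sqrt D)$ for all $T\le\min\{cS,D^{-1/3}\}$ (Section 3.2). 3) A centralized algorithm matches both bounds up to logarithmic factors. It reaches Nash gap $\widetilde O(\sqrt{D/m}+D)$ in $S+O(m)$ rounds (Section 4). 4) The lower bounds hold after any number of tasks. The upper bound is approached as the number of tasks grows, without knowing the common policy (Section 5).

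**Related Work.** The closest works are [12] and Harris et al. [6], both of which build on online meta-learning [8]. In normal-form games, [6] uses equilibrium similarity in the zero-sum case and hindsight best responses for correlated equilibria. It also proves a regret lower bound in zero-sum games, and shows that product initializations can fail to exploit similar *correlated* equilibria. Our lower bounds assume similar *Nash* equilibria, which product policies can represent, and they do not require the output to be an average of past play.

Without a warm start, CCE of Markov games can be learned at rate $\widetilde O(1/T)$ [4, 13, 17]. Zero-sum matrix games can be solved with $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products [7]. This is optimal for deterministic [9] and randomized [16] algorithms. We use that known lower bound as an ingredient, and it is the source of the term $\varepsilon^{-2/3}$. The terms $S$ and $D/\varepsilon^2$ and the matching algorithm are, to our knowledge, new.

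The distinction between one-sided and two-sided access to a payoff matrix, drawn in [9], underlies our constructions. Our algorithm borrows the idea of sampling from mixed strategies [1, 11], and its analysis uses a variant of zonoid trimmed regions [10].

## 2 Preliminaries

**Markov game.** An episodic game has $N$ players, $H$ steps, $S$ states, at most $A$ actions per player, rewards $r_{h,i}\in[0,1]$, transitions $P_h$, and an initial state $s_1$. We write $V^\pi_{h,i}$ for player $i$'s value under a policy $\pi$, and $V^{\dagger,\pi_{-i}}_{h,i}$ for its best-response value. A product Markov policy is a *Markov perfect equilibrium* if these agree for all $h,i,s$.

**Feedback.** In each *round*, the learner submits a product Markov policy $\pi$ and real functions $V_{h+1,i}$ on the states, with $V_{H+1,i}=0$. For all $h,i,s,a_i$ it receives
$$q_h^{V,\pi}(s)_{i,a_i}:=\mathbb E_{a_{-i}\sim\pi_{h,-i}(\cdot|s)}\big[(r_{h,i}+P_hV_{h+1,i})(s,a_i,a_{-i})\big].$$
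We append a coordinate $q_h^{V,\pi}(s)_{i,\circ}$, the average of these numbers over $a_i\sim\pi_{h,i}(\cdot|s)$. An iteration of Algorithm 1 or 2 of [12] takes one round. A *learner* is any randomized, measurable procedure that uses this feedback. It sees the feedback of all players, and its computation is unrestricted.

**Output and gap.** The learner outputs a mixture $\sigma$ of product Markov policies, one of which is drawn at the start of an episode. This class contains Markov correlated policies and the outputs of [12, 13]. For $H=1$ it contains all joint distributions. We define
$$\text{CCE-gap}(\sigma):=\max_i\big(V_{1,i}^{\dagger,\sigma_{-i}}(s_1)-V^\sigma_{1,i}(s_1)\big)_+,$$
where the deviating player does not see the draw. For a product policy, this is the NE-gap.

**Task similarity.** Let $\tilde\pi$ be a product Markov policy and let $D\in(0,1]$. A game is *$D$-close* to $\tilde\pi$ if it has a Markov perfect equilibrium $\pi^\star$ with
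$$\mathrm{KL}\big(\pi^\star_{h,i}(\cdot|s)\,\|\,\tilde\pi_{h,i}(\cdot|s)\big)\le D\qquad\text{for all }h,i,s.\tag{1}$$
Until Section 5, the learner is given $\tilde\pi$ and $D$. The symbols $c$ and $C$ denote positive absolute constants.

## 3 Lower Bounds for General-Sum Games

### 3.1 Slow Adaptation in an Individual Bimatrix Game

Our first result uses the strongest form of equilibrium similarity, so it does not depend on how an equilibrium is selected.

**Theorem 1.** *Let $N=2$ and $H=S=1$. For every $T\ge1$ and $D\in(0,1]$, there are action sets of size $\mathrm{poly}(T/D)$ and a policy $\tilde\pi$ with the following property. For every $T$-round learner, there is a game in which every Nash equilibrium satisfies (1), and*
$$\mathbb E[\text{CCE-gap}(\sigma)]\ \ge\ \frac{c}{\sqrt{\log(2T/D)}}\,\min\Big\{\sqrt{D/T},\ T^{-3/2}\Big\}.$$

By comparison, in a zero-sum matrix game each player can run mirror-prox [14] with its own strategy confined to the $\ell_1$-ball of radius $\sqrt{2D}$ around $\tilde\pi_i$. After rescaling the ball, the operator is $O(\sqrt D)$-Lipschitz, so the gap is $O(\sqrt D\log A/T)$.

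In our construction, each player may stay out of a hard zero-sum game or enter it. Entering earns a small bonus, plus a hidden function $f$ of the opponent's action. At equilibrium, the opponent tilts its policy against $f$ just enough to deter entry. But $f$ does not appear in the payoff of the player who must tilt, so a round reveals only two inner products with $f$. The learner can neither find the tilt nor solve the zero-sum game in time.

Two further devices complete the proof. A family of zero-sum tests prevents the learner from profiting by correlation. A very small perturbation, concealed by random low-rank noise, forces every exact equilibrium to use the tilt.

### 3.2 The Cost of State Transitions

In a Markov game, the hidden function can be placed in the transition kernel.

**Theorem 2.** *Let $N=H=2$. For every $T\ge1$, $D\in(0,1]$ and $S\ge CT$, there are action sets of size $O(T^2)$ and a policy $\tilde\pi$ with the following property. For every $T$-round learner, there is a game that is $D$-close to $\tilde\pi$ and on which*
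$$\mathbb E[\text{CCE-gap}(\sigma)]\ \ge\ \frac{c}{\sqrt{\log (2T)}}\,\min\big\{\sqrt D,\ T^{-3/2}\big\}.$$

For $T\le\min\{S/C,D^{-1/3}\}$, no learner improves on simply returning $\tilde\pi$ by more than a logarithmic factor in the worst case. This is so even though every round gives feedback at all states at once. Both theorems are proved in Appendix B.

## 4 A Matching Algorithm

### 4.1 Initialization-Dependent Convergence

The learner needs to find out how each player's policy affects the others. Let $\tilde V=V^{\tilde\pi}$. For a mixed action $x$ of player $j$ at $(h,s)$, define its *effect*
$$\phi_{h,s,j}(x):=q_h^{\tilde V,(x,\tilde\pi_{-j})}(s)-q_h^{\tilde V,\tilde\pi}(s).$$
Algorithm 1 measures the effects of *blocks*. A block is the empirical distribution of $k\approx1/D$ independent samples from $\tilde\pi_{h,j}(\cdot|s)$. At this size, the effect of a block is only about $\sqrt D$, yet bounded weights on blocks can imitate any policy within divergence $D$.

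---

**Algorithm 1: Block Reweighting**

**Input:** $\tilde\pi$, $D$, and an integer $m\ge1$. Set $\Lambda=CN\log(2NHSAm/D)$ and $k=\lfloor1/(24\Lambda D)\rfloor$. If $k=0$, return $\tilde\pi$. Otherwise set $R=H\sqrt{\Lambda/k}$ and $\rho=NH^2\sqrt{2D}$.

1. **Evaluation** ($H$ rounds). Compute $\tilde V$ by backward induction.
2. **Transitions** ($S+1$ rounds). Query $\tilde\pi$ with $V=0$ and with the indicator of each state. This determines the affine map $V\mapsto q^{V,\tilde\pi}$.
3. **Blocks** ($2Nm$ rounds). For each $(h,s,j)$, draw two independent batches of $m$ blocks and query their effects, in parallel over $(h,s)$. Replace any block $e$ with $\|\phi_{h,s,j}(e)\|_\infty>R$ by $\tilde\pi_{h,j}(\cdot|s)$. For batch $b\in\{1,2\}$, let
$$Z^b_{h,s,j}=\Big\{\tfrac1m\textstyle\sum_{l}w_l\,\phi_{h,s,j}(e^b_l):\ 0\le w_l\le2,\ \sum_l w_l\le m\Big\}.$$
4. **Values.** Minimize $\eta\ge0$ over $\hat V$ and $z_{h,s,j}\in Z^1_{h,s,j}$, subject to $\hat V_{H+1}=0$, $\|\hat V-\tilde V\|_\infty\le\rho$, and, for all $h,s,i,a$,
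$$(\ell_{h,s})_{i,a}-\eta\le\hat V_{h,i}(s)\le(\ell_{h,s})_{i,\circ}+\eta,\qquad \ell_{h,s}:=q_h^{\hat V,\tilde\pi}(s)+\textstyle\sum_jz_{h,s,j}.$$
5. **Output.** For each $(h,s,j)$, let $w$ be the weights of a point of $Z^2_{h,s,j}$ nearest to $z_{h,s,j}$ in $\ell_\infty$. Return
$$\bar\pi_{h,j}(\cdot|s)=\tfrac1m\textstyle\sum_lw_le^2_l+\big(1-\tfrac1m\sum_lw_l\big)\tilde\pi_{h,j}(\cdot|s).$$

---

Steps 4 and 5 are linear programs. The second batch is independent of $\hat V$, so transitions need to be learned only under $\tilde\pi$. This is why the costs $S$ and $m$ add and do not multiply.

**Theorem 3.** *On every game that is $D$-close to $\tilde\pi$, Algorithm 1 uses at most $H+S+1+2Nm$ rounds and returns a product Markov policy with*
$$\mathbb E[\text{NE-gap}(\bar\pi)]=O\Big(NH^2\Lambda^{3/2}\sqrt{D/m}+N^2H^3\Lambda^2D\Big).$$

### 4.2 The Number of Rounds

Fix $N,H\ge2$. Let $T^\star$ be the least number of rounds that guarantees expected CCE-gap at most $\varepsilon$, for every $\tilde\pi$ and every $D$-close game with $S$ states and at most $A$ actions per player.

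**Corollary 1.** *Suppose $\varepsilon\in(0,1)$, $\varepsilon^2\log(2/\varepsilon)\le cD$ and $A\ge(2/\varepsilon)^C$. Up to factors polylogarithmic in $SA/\varepsilon$,*
$$\min\{S+D/\varepsilon^2,\ \varepsilon^{-2/3}\}\ \lesssim\ T^\star\ \lesssim\ \min\{S+D/\varepsilon^2,\ \varepsilon^{-1}\}.$$
*In particular, $T^\star=\widetilde\Theta(S+D/\varepsilon^2)$ whenever $S+D/\varepsilon^2\le\varepsilon^{-2/3}$.*

Some works assume a stronger oracle that also returns each player's marginal transition probabilities [17]. With that oracle, Step 2 takes one round and the term $S$ disappears. Theorem 1 still applies, because it involves no transitions.

## 5 Meta-Learning over a Sequence of Games

A meta-learner faces $K$ games in order and spends $T$ rounds on each.

**Theorem 4.**

*(a) Consider any $K$ and any meta-learner, even one that knows $\tilde\pi$ and is shown each game in full after finishing it. In the setting of Theorem 1, there is a fixed sequence of $K$ games, each as described in that theorem, such that its lower bound holds on every game. The same is true for Theorem 2.*

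*(b) Let $D\le1/2$ and $M=(A/D+2)^{NHSA}$. There is a meta-learner that knows $D$ but not $\tilde\pi$, and uses at most $3H+S+1+2Nm$ rounds per game, with the following guarantee. On every fixed sequence of games that are $D$-close to a common $\tilde\pi$, its expected average NE-gap is at most the bound of Theorem 3 plus $O(H\sqrt{M\log M/K})$.*

In the bimatrix case of (a), choose any Nash equilibrium of each game and substitute it for the hindsight best responses in the metric $\Delta_\pi$ of [12]. The result is at most $2KD$, because the mean minimizes the total KL divergence. Theorem 4(a) thus limits every guarantee stated in terms of this equilibrium version of $\Delta_\pi$. It does not contradict the bounds of [12], which use the hindsight version.

## 6 Concluding Remarks

We have determined the value of a nearby equilibrium in general-sum Markov games, up to logarithmic factors, in the range of Corollary 1 where $S+D/\varepsilon^2\le\varepsilon^{-2/3}$. Outside that range, our bounds differ by at most the ratio between $\varepsilon^{-1}$ and $\varepsilon^{-2/3}$, which are bounds for learning without a warm start.

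There are further limitations. Theorem 2 promises only one nearby equilibrium, and it does not cover outputs that react to past actions. The promise in Theorem 1 concerns exact equilibria only. Algorithm 1 is centralized, and Theorem 4(b) needs exponentially many tasks. It would be interesting to reach the same rate with decentralized players and few tasks.

## A Technical Lemmas

**Lemma 1.** *Let $f\sim\mathcal N(0,\beta I)$. Let $w_1,\dots,w_J$ be chosen adaptively, using the earlier values $\langle f,w_l\rangle$ and randomness independent of $f$. With probability at least $0.99$, $|\langle f,w_l\rangle|\le10\sqrt{\beta J}\,\|w_l\|_2$ for all $l$.*

*Proof.* Orthonormalize the vectors in order. Given the past, the coordinate of $f$ along each new direction is $\mathcal N(0,\beta)$. The projection of $f$ on their span therefore has expected squared norm at most $\beta J$. Apply Markov's inequality. ∎

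The next lemma is a distributional form of the known lower bound [9, 16]. We prove the exact form we need, using the idea from [3] of a random matrix whose unexplored part keeps its form after each query.

**Lemma 2.** *Let $\gamma_T=cT^{-3/2}/\sqrt{\log(2T)}$. There is a random skew-symmetric matrix $G$, with $O(T^2)$ rows and entries in $[-1,1]$, with the following property. If an algorithm computes $2T$ products with $G$ and outputs a vector $\alpha\ge0$, then $\max_a(G\alpha)_a\ge\gamma_T\|\alpha\|_1$ with probability at least $0.4$.*

*Proof.* Let $J=4T+1$ and $n=1000J$. Draw $r$ uniformly from $\{n-1,n\}$, and draw independent standard Gaussians $X,Y\in\mathbb R^{n\times r}$ and $g\in\mathbb R^n$. Let $P$ be the orthogonal projection onto the column space of $\binom XY$. Its upper right block is $B=X(X^\top X+Y^\top Y)^{-1}Y^\top$.

*The rank is hidden.* For a uniformly random rank-$r$ projection on $\mathbb R^d$ and a fixed unit vector $x$,
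$$Px=bx+\sqrt{b(1-b)}\,u,\tag{2}$$
where $b\sim\mathrm{Beta}(\frac r2,\frac{d-r}2)$ and $u$ is an independent uniform unit vector orthogonal to $x$. Given $Px$, the plane spanned by $x,u$ is invariant and $P$ is known on it. By rotation invariance, $P$ is a uniformly random projection of rank $r-1$ on the complement.

We may thus assume that each query is orthogonal to all earlier queries and answers. After $l$ queries, the two hypotheses differ only in the law of the next $b$. It is $\mathrm{Beta}(a-\frac12,a+\frac12)$ or $\mathrm{Beta}(a,a)$, where $a=(n-l)/2$. By log-convexity of $\Gamma$, the $\chi^2$-divergence of the first law from the second is
$$\frac a{a-1}\cdot\frac{\Gamma(a)^4}{\Gamma(a-\frac12)^2\Gamma(a+\frac12)^2}-1\le\frac1{a-1}.$$
The KL divergence over $J$ queries is therefore at most $2/997$. By Pinsker's inequality, no test guesses $r$ with probability above $0.52$.

*A game whose value reveals the rank.* In the zero-sum game $M$, the minimizer picks $z\in\{\pm e_1,\dots,\pm e_n\}$, so its mixed strategies fill the $\ell_1$-ball. The maximizer picks one of the payoffs
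$$\pm\omega\sqrt n\,(Bz)_j\quad(j\in[n]),\qquad \omega\Big(\frac1{100\sqrt n}-\langle g,z\rangle\Big),$$
where $\omega=c/\sqrt{\log n}$. By (2) and a union bound, all entries lie in $[-1,1]$ with probability at least $0.99$.

If $r=n-1$, then $B$ has a kernel vector with $\|z\|_2=n^{-1/2}$, so $\|z\|_1\le1$. With probability at least $0.99$, $|\langle g,z\rangle|\ge1/(100\sqrt n)$, and then the value is $0$.

If $r=n$, then $B^{-\top}g=XY^{-1}g+X^{-\top}Y^\top g$. For a square Gaussian matrix $Y$ and a fixed unit vector $e$, we have $\|Ye\|_2\sim\chi_n$ and $\|Y^{-1}e\|_2\sim1/\chi_1$. Hence $\|B^{-\top}g\|_2\le Cn$ with probability at least $0.99$. In that case $\langle g,z\rangle\le Cn^{3/2}\|Bz\|_\infty$ for all $z$. Splitting on whether $\langle g,z\rangle\le1/(200\sqrt n)$ shows that the value is at least $v:=\omega/(200Cn^{3/2})$.

*Conclusion.* Use the standard symmetrization $G((a,b),(a',b'))=\frac12(M(a,b')-M(a',b))$, with $G=0$ if $M$ has an entry outside $[-1,1]$. A product with $G$ costs two products with $P$. For a distribution $\alpha$, $\max_a(G\alpha)_a$ is half the duality gap of its marginals in $M$.

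If that duality gap is below $v$, one more product gives the maximizer's best-response payoff. This payoff lies in $[\mathrm{val}(M),\mathrm{val}(M)+v)$, so it determines $r$ outside the exceptional events above. Thus $\max_a(G\alpha)_a<\frac v2\|\alpha\|_1$ has probability at most $0.52+0.02$. ∎

The last lemma shows that low-rank noise conceals a small perturbation, even from exact queries.

**Lemma 3.** *Let $U_1,U_2,Y\in\mathbb R^{d\times T}$ be independent standard Gaussian matrices, let $B=U_1Y^\top+YU_2^\top$, and fix $E\in\mathbb R^{d\times d}$. Suppose a deterministic algorithm adaptively computes $T$ left and $T$ right products with $B+\kappa E$. As $\kappa\to0$, the law of its output converges in total variation to the law at $\kappa=0$.*

*Proof.* Read the answers one entry at a time, skipping each entry whose linear functional is spanned by earlier ones. A transcript is then a vector $z$ of values of linearly independent functionals $\Phi_z$. The $j$-th functional depends only on $z_{<j}$.

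Fix $z$, and let the columns of $X_1$ and $X_2$ be bases for the spans of its left and right queries. For almost every $Y$, both $Y^\top X_1$ and $Y^\top X_2$ are injective. There are then matrices $\Pi_i=M_iY^\top$ with $\Pi_iX_i=X_i$. Any matrix $F$ agrees on all the queries with
$$F\Pi_2+\Pi_1^\top F(I-\Pi_2),$$
which has the form $U_1Y^\top+YU_2^\top$. Hence $(U_1,U_2)\mapsto\Phi_z(B)$ is onto. Given $Y$, the vector $\Phi_z(B)$ thus has a nondegenerate Gaussian density $p_{Y,z}$.

We claim that $(Y,z)$ has density $p_{Y,z}(z-\kappa\Phi_z(E))$ with respect to the law of $Y$ times Lebesgue measure, summed over transcript lengths. Suppose this holds for $(Y,z_{<j})$. By Fubini's theorem and the previous paragraph, the first $j$ functionals are almost surely nondegenerate given $Y$. Gaussian conditioning then gives the claim for $(Y,z_{\le j})$.

These densities converge pointwise as $\kappa\to0$. Scheffé's lemma completes the proof. ∎

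## B Proofs for Section 3

Both constructions use the matrix $G$ of Lemma 2, drawn independently of everything else. Each player has a component $a_i$ that is either a row of $G$ ("enter") or the symbol $\bot$ ("stay out"). We write $o_i=\mathbb 1[a_i\ne\bot]$, and we set $G(a,a')=0$ if either argument is $\bot$.

Under the learner's output, let $\alpha_i$ be the sub-probability law of $a_i$ on the rows of $G$. For a bonus $0<\lambda\le\gamma_T$, define
$$\psi(\alpha)=\lambda(1-\|\alpha\|_1)+\max_{a\neq\bot}(G\alpha)_a .$$
Since $\alpha^\top G\alpha=0$, we always have $\psi(\alpha_i)\ge0$. In both constructions a round can be simulated with two products with $G$. So Lemma 2 gives
$$\Pr[\psi(\alpha_1)+\psi(\alpha_2)\ge\lambda]\ge0.4.\tag{3}$$

We use payoffs in $[-8,8]$, and rescaling them to $[0,1]$ costs a constant factor. For the rare draws that do not define a valid game, feedback is defined by the same linear formulas, and the learner is extended arbitrarily.

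### B.1 Proof of Theorem 1

**Construction.** For a small constant $c_1$, set
$$t=\frac{\sqrt D}4,\qquad\beta=\frac{c_1}{T\log(2T/D)},\qquad\lambda=\min\Big\{\frac{t\sqrt\beta}4,\ \gamma_T\Big\}.$$
Let $n$ be the least power of $4$ above $C\lambda^{-3}$. Let $W$ be the $n\times n$ tensor power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. It has entries $\pm1$, orthogonal rows, and row sums $\sqrt n$. In particular, $\|Wv\|_\infty\ge\|v\|_2$ for every $v$.

Draw $f\sim\mathcal N(0,\beta I_n)$, and let $y$ be the distribution with $y_b\propto1-t\,\mathrm{sgn}f_b$. Gaussian and Hoeffding tail bounds show that, with probability at least $0.99$,
$$\|f\|_\infty\le1,\qquad\|ny-\mathbf 1\|_\infty\le2t,\qquad\langle f,y\rangle<-\lambda,\qquad\|Wy\|_\infty<\lambda/4.\tag{4}$$
Indeed, the first bound follows from the choice of $\beta$. The second holds once the mean of $\mathrm{sgn}f$ lies in $[-\frac12,\frac12]$. For the third, the mean of $f$ is $O(\sqrt{\beta/n})$, while the mean of $|f|$ is at least $0.7\sqrt\beta$. For the fourth, $\|Wy\|_\infty=O(\sqrt{\log n/n})$.

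Let $\mathcal X=[n]\times[n']$, and call the first coordinate $b(x)$ the *label* of $x\in\mathcal X$. Independently of $f$, draw $B$ as in Lemma 3, with rows indexed by $\mathcal X$. We claim that for some $n'=\mathrm{poly}(T/D)$, with probability at least $0.99$, every label $b$ has a distribution $z_b$ on $\{b\}\times[n']$ with
$$Bz_b=B^\top z_b=0,\qquad|n'z_b(b,l)-1|\le t\quad\text{for all }l.\tag{5}$$
To see this, let $v_1,\dots,v_{n'}$ be the rows of $[U_1\ U_2\ Y]$ with label $b$. Write $\bar v$ and $\Sigma$ for their empirical mean and covariance, and set
$$n'z_b(b,l)=1-(v_l-\bar v)^\top\Sigma^{-1}\bar v.$$
These weights sum to one and satisfy $\sum_lz_b(b,l)v_l=0$. For large $n'$, with probability at least $0.99$, all the matrices $\Sigma$ dominate $I/2$ and all the corrections are $O((T+\log(nn'))/\sqrt{n'})$. This proves the claim.

Let $\mathcal T$ be the following set of *tests*, which are functions of $x\in\mathcal X$:

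- the zero function;
- $\pm W_{j,b(x)}-\lambda/4$, for each $j\in[n]$;
- $\pm(\mathbb 1[x=x']-1/|\mathcal X|)-4t/|\mathcal X|$, for each $x'\in\mathcal X$.

Player $i$'s action is a triple $(x_i,\tau_i,a_i)$ with $x_i\in\mathcal X$ and $\tau_i\in\mathcal T$. Let $E(x_1,x_2)=\langle e_{b(x_1)}-y,\ e_{b(x_2)}-y\rangle$ and
$$\Gamma=\xi\,(B+\kappa E)(x_1,x_2)+\tau_1(x_2)-\tau_2(x_1).$$
The number $\xi>0$ is fixed so that, with probability at least $0.99$, the first term is bounded by $1$ for all $\kappa\in[0,1]$. The payoffs are
$$u_1=\Gamma+G(a_1,a_2)+o_1(\lambda+f_{b(x_2)}),\qquad u_2=-\Gamma+G(a_2,a_1)+o_2(\lambda+f_{b(x_1)}).$$
Under $\tilde\pi_i$, the component $x_i$ is uniform, $\tau_i=0$, and $a_i=\bot$.

Call the draw *regular* if (4), (5) and the bound involving $\xi$ hold. This has probability at least $0.97$.

For a regular draw, put $z^\star=\sum_by_bz_b$. Both $B$ and $E$ annihilate $z^\star$ on either side. Also, $|\mathcal X|z^\star$ is within $3t+2t^2<4t$ of $\mathbf 1$ in every coordinate. Together with (4), this shows that every nonzero test has strictly negative mean under $z^\star$.

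**Every equilibrium is close.** Let the draw be regular and let $\kappa>0$. A player's own $(x_i,\tau_i)$ enters its payoff only through $\Gamma$. So the $(x,\tau)$-marginals of any Nash equilibrium are optimal strategies of the zero-sum game $\Gamma$. This game has value $0$, since $(z^\star,0)$ guarantees $0$ to either player.

Consider an optimal strategy, with $x$-marginal $z$ and label marginal $y'$.

- It uses only the zero test, since otherwise it loses to $(z^\star,0)$.
- Every test $\tau$ has mean at most $0$ under $z$, since otherwise it loses to $(z^\star,\tau)$. Hence $\||\mathcal X|z-\mathbf 1\|_\infty\le4t$, and $\mathrm{KL}(z\|\mathrm{unif})\le16t^2=D$.
- Against $(z_b,0)$, the mean of $\Gamma$ is $\xi\kappa\langle y'-y,e_b-y\rangle$. By optimality, these numbers are all nonnegative or all nonpositive. Their $y$-average is $0$ and $y$ has full support, so they all vanish. Thus $y'-y$ is a constant vector, and $y'=y$.

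It follows that the terms outside $\Gamma$, summed over both players, have mean $(\mathbb Eo_1+\mathbb Eo_2)(\lambda+\langle f,y\rangle)$. Each player can secure $0$ from its own such terms by staying out. Since $\lambda+\langle f,y\rangle<0$, neither player enters. Every Nash equilibrium therefore satisfies (1).

**A lower bound on the gap.** Fix a regular draw and an output $\sigma$. Define
$$y_i=\mathbb E_\sigma[e_{b(x_i)}],\qquad w_i=\mathbb E_\sigma[(1-o_{-i})e_{b(x_i)}].$$
Then $0\le w_i\le y_i$, so $\|Wy_i\|_\infty\ge\|w_i\|_2$.

Let the opponent of $i$ deviate as follows. It draws $x$ from $z^\star$, uses the best $W$-test against $y_i$, and enters with the best response to $\alpha_i$. This earns at least
$$\|Wy_i\|_\infty-\lambda/4+\max_{a\ne\bot}(G\alpha_i)_a+\lambda+\langle f,y_i\rangle.$$
Under $\sigma$, the two payoffs sum to $\sum_i\mathbb E_\sigma[o_{-i}(\lambda+f_{b(x_i)})]$. Subtracting gives
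$$2\,\text{CCE-gap}(\sigma)\ge\sum_{i=1}^2\Big(\psi(\alpha_i)+\|w_i\|_2+\langle f,w_i\rangle-\frac\lambda4\Big).\tag{6}$$

**The learner fails.** First take $\kappa=0$. Each round then depends on $f$ only through two inner products. Apply Lemma 1 to these vectors followed by $w_1,w_2$, so that $J=2T+2$. For small $c_1$ we have $10\sqrt{\beta J}\le1$. Together with (3), the event
$$\psi(\alpha_1)+\psi(\alpha_2)\ge\lambda\quad\text{and}\quad|\langle f,w_i\rangle|\le\|w_i\|_2\ \ (i=1,2)$$
has probability at least $0.39$.

This event depends only on $(f,G,\sigma)$. Fix $f$, $G$ and the learner's random seed, and apply Lemma 3. By dominated convergence, the event has probability at least $0.38$ for some $\kappa\in(0,1]$.

For this $\kappa$, with probability at least $0.35$ the event holds and the draw is regular. Then (6) shows that the gap is at least $\lambda/4$. By averaging, some regular draw has expected gap at least $\lambda/12$. ∎

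### B.2 Proof of Theorem 2

**Construction.** Let $n=6400(2T+2)$ and $\beta=c_2/\log(2T)$, and draw $f\sim\mathcal N(0,\beta I_n)$. Call the draw *regular* if $\|f\|_\infty\le\frac12$ and $\|f\|_1\ge n\sqrt\beta/2$. For small $c_2$, this has probability at least $0.99$. Set
$$t=\min\{\sqrt D,\ 2\gamma_T/\sqrt\beta\},\qquad\lambda=t\sqrt\beta/2.$$
We use $2n$ states $(j,\pm)$, $j\in[n]$, and a null state. All unspecified rewards are zero, and all unspecified transitions lead to the null state. At step 1, in state $s_1$, the players choose $a_1,a_2$.

| Entrants | Rewards | Next state |
|---|---|---|
| none | $0$ | uniform over the states $(j,\pm)$ |
| one | $\lambda$ to the entrant, $-5$ to the other | $P^f(j,\pm)=(1\pm f_j)/(2n)$ |
| both | $G(a_i,a_{-i})$ to player $i$ | null |

At step 2, in a state $(j,\pm)$, player $i$ picks $b_i\in\{\pm1\}$ and $\tau_i\in\{0,\pm1\}$. It receives
$$b_{-i}+(\tau_ib_{-i}-t|\tau_i|)-(\tau_{-i}b_i-t|\tau_{-i}|).$$
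Formally, the action at every step is a triple $(a_i,b_i,\tau_i)$, and unused components are ignored. Under $\tilde\pi$, $a_i=\bot$, $b_i$ is uniform, and $\tau_i=0$.

**A nearby equilibrium.** Modify $\tilde\pi$ so that, at step 2 in state $(j,\pm)$, each $b_i$ has mean $\mp t\,\mathrm{sgn}f_j$. The KL divergence is at most $t^2\le D$.

At step 2, a player's own $b_i$ does not affect its payoff, and $\tau_i\ne0$ gains nothing. At step 1, staying out has value $0$, and entering has value $\lambda-t\|f\|_1/n\le0$. So every regular draw is $D$-close to $\tilde\pi$.

**A lower bound on the gap.** View $\sigma$ as a distribution over deterministic Markov joint policies. For a state $s$ of the form $(j,\pm)$, let
$$\nu_i(s)=\mathbb E_\sigma[(1-o_i)b_i(s)],\qquad d_i(s)=(|\nu_i(s)|-t)_+.$$
Let $\bar\nu_i$ be the average of $\nu_i$ over these $2n$ states. Let $v_i(j)=\frac12(\nu_i(j,+)-\nu_i(j,-))$, and let $w_i$ be $v_i$ clipped to $[-t,t]$. Then $\|v_i-w_i\|_1\le\frac12\sum_sd_i(s)$.

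Let the opponent of $i$ deviate by entering with the best response to $\alpha_i$. At step 2 it plays a uniform $b$. It uses $\tau=\mathrm{sgn}\,\nu_i(s)$ where $d_i(s)>0$, and $\tau=0$ elsewhere. This earns at least
$$\begin{aligned}\psi(\alpha_i)+\sum_sP^f(s)\big(\nu_i(s)+d_i(s)\big)&\ge\psi(\alpha_i)+\bar\nu_i+\frac{\langle f,v_i\rangle}n+\frac1{4n}\sum_sd_i(s)\\&\ge\psi(\alpha_i)+\bar\nu_i+\frac{\langle f,w_i\rangle}n.\end{aligned}$$
Both inequalities use $\|f\|_\infty\le\frac12$.

Now let $p$ be the probability under $\sigma$ that exactly one player enters. The total reward at step 1 is $p(\lambda-5)$. At step 2 the terms involving $\tau$ cancel. The term $b_i$ contributes at most $\bar\nu_i+p$ when nobody enters, and at most $p$ when one player enters. Since $\lambda\le1$, the total value is at most $\bar\nu_1+\bar\nu_2$. Therefore
$$2\,\text{CCE-gap}(\sigma)\ge\sum_{i=1}^2\Big(\psi(\alpha_i)+\frac{\langle f,w_i\rangle}n\Big).\tag{7}$$

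**The learner fails.** A round depends on $f$ only through its inner products with the two vectors $(V_{2,i}(j,+)-V_{2,i}(j,-))_j$. Since $\|w_i\|_2\le t\sqrt n$, Lemma 1 gives, with probability at least $0.99$,
$$\frac{|\langle f,w_i\rangle|}n\le10t\sqrt{\frac{\beta(2T+2)}n}=\frac\lambda4\qquad(i=1,2).$$
By (3) and (7), with probability at least $0.38$ the draw is regular and the gap is at least $\lambda/4$. Averaging completes the proof. ∎

## C Proofs for Section 4

If $k=0$, the bound in Theorem 3 is $\Omega(H)$ and there is nothing to prove. So assume $k\ge1$. Then $\sqrt{\Lambda/k}=O(\Lambda\sqrt D)$.

### C.1 Supporting Lemmas

In the next two lemmas we fix $(h,s,j)$ and drop these indices. Write $\tilde p=\tilde\pi_{h,j}(\cdot|s)$. Then $\phi(x)=Q(x-\tilde p)$ for a matrix $Q$ with $d\le N(A+1)$ rows and entries in $[0,H]$. For a random block $e$, define
$$X=\phi(e)\,\mathbb 1[\|\phi(e)\|_\infty\le R],\qquad Z=\{\mathbb E[wX]:\ 0\le w\le2,\ \mathbb Ew\le1\}.$$
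The sets $Z^1$ and $Z^2$ are the versions of $Z$ for the two empirical laws of $X$.

**Lemma 4.** *If $\mathrm{KL}(p\|\tilde p)\le D$, then $\phi(p)$ is within $O(H\Lambda D)$ of $Z$ in $\ell_\infty$.*

*Proof.* Let $v_0=p/\tilde p-1$ on the support of $\tilde p$, and let $\theta=1/(8\Lambda)$. The divergence equals $\mathbb E_{\tilde p}[g(v_0)]$, where $g(v)=(1+v)\log(1+v)-v$. We have $g(v)\ge v^2/3$ for $|v|\le\theta$. By convexity, $g(v)\ge\theta|v|/3$ otherwise.

Let $v$ be $v_0\mathbb 1[|v_0|\le\theta]$ minus its mean under $\tilde p$. Then
$$|v|\le2\theta,\qquad\mathbb E_{\tilde p}v^2\le3D,\qquad\mathbb E_{\tilde p}|v-v_0|\le6D/\theta.$$
If the block $e$ consists of the samples $b_1,\dots,b_k$, put $w_0=1+\sum_lv(b_l)$. By independence, $\mathbb Ew_0=1$ and $\mathbb E[w_0e]=\tilde p\cdot(1+v)$, where the product is entrywise. Hence
$$\|\mathbb E[w_0\phi(e)]-\phi(p)\|_\infty\le48H\Lambda D.$$

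Let $\mathcal E$ be the event that $|w_0-1|\le1$ and $\|\phi(e)\|_\infty\le R$. Since $3kD\le1/(8\Lambda)$, the inequalities of Bernstein and Hoeffding give $\Pr(\mathcal E^c)\le2(d+1)e^{-2\Lambda}$. As $|w_0|\le1+k$, the choice of $\Lambda$ gives $\mathbb E[|w_0|\mathbb 1_{\mathcal E^c}]\le D$.

The weight $w=w_0\mathbb 1_{\mathcal E}/(1+D)$ is therefore admissible, and $\mathbb E[wX]$ is within $O(HD)$ of $\mathbb E[w_0\phi(e)]$. ∎

**Lemma 5.** *For each batch $b$, with probability at least $1-e^{-\Lambda}$, the $\ell_\infty$-Hausdorff distance between $Z^b$ and $Z$ is $O(R\sqrt{\Lambda/m})$.*

*Proof.* Both sets are convex and compact. Their distance is thus the largest difference between their support functions over $\|\theta\|_1\le1$. By linear programming duality, as in [15], the support function of $Z$ at such $\theta$ is
$$\min_{0\le u\le R}\big\{u+2\,\mathbb E(\langle\theta,X\rangle-u)_+\big\}.$$
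The same formula holds for $Z^b$ with the empirical mean.

By contraction and Massart's lemma, the functions $(\langle\theta,X\rangle-u)_+$ have Rademacher complexity $O(R\sqrt{\log(2d)/m})$. They take values in $[0,R]$. Symmetrization and McDiarmid's inequality give the claim. ∎

For a product policy $\pi$, define the linearization error
$$\mathrm{err}(V,\pi)=\max_{h,s}\Big\|q_h^{V,\pi}(s)-q_h^{V,\tilde\pi}(s)-\sum_j\phi_{h,s,j}(\pi_{h,j}(\cdot|s))\Big\|_\infty.$$

**Lemma 6.** *Let $\pi^\star$ satisfy (1), and let $V^\star=V^{\pi^\star}$. Then $\|V^\star-\tilde V\|_\infty\le\rho$ and $\mathrm{err}(V^\star,\pi^\star)=O(N^2H^2D)$. Moreover, with probability at least $1-D/2$, $\mathrm{err}(\hat V,\bar\pi)=O(N^2H^2\Lambda^2D)$.*

*Proof.* Fix $(h,s)$, a coordinate, and $V$ with $\|V-\tilde V\|_\infty\le\rho$. That coordinate of $q_h^{V,\pi}(s)$ is $F(\pi)+F'(\pi)$, where both terms are multilinear in the players' mixed actions. The term $F$ comes from $r+P\tilde V$ and has coefficients in $[0,H]$. The term $F'$ comes from $P(V-\tilde V)$ and has coefficients in $[-\rho,\rho]$.

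With $\delta_j=\pi_j-\tilde\pi_j$, telescoping shows that the error in this coordinate is
$$\sum_jF'(\pi_{<j},\delta_j,\tilde\pi_{>j})+\sum_{l<j}F(\pi_{<l},\delta_l,\tilde\pi_{l+1},\dots,\tilde\pi_{j-1},\delta_j,\tilde\pi_{>j}).\tag{8}$$

For $\pi^\star$, Pinsker's inequality gives $\|\delta_j\|_1\le\sqrt{2D}$. Each step then changes a value by at most $NH\sqrt{2D}$, so $\|V^\star-\tilde V\|_\infty\le\rho$. Expression (8) is at most $N\rho\sqrt{2D}+N^2HD$ in absolute value.

For $\bar\pi$, condition on the first batch, which fixes $\hat V$. The error is affine in each $\pi_j$. So it suffices to bound it on the $(m+1)^N$ tuples in which each $\pi_j$ is either $\tilde\pi_j$ or a second-batch block as originally drawn. Within such a tuple, the blocks are independent.

By Hoeffding's inequality in block $j$, a term of the first sum is at most $2\rho\sqrt{\Lambda/k}$ in absolute value.

For a term of the second sum, first replace $\delta_j$ by a pure action. Hoeffding's inequality in block $l$ bounds the result by $H\sqrt{\Lambda/k}$, for each of the at most $A$ actions. Conditionally on this, Hoeffding's inequality in block $j$ bounds the term by $2H\Lambda/k$.

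Each application fails with probability at most $2e^{-2\Lambda}$. A union bound over steps, states, coordinates, tuples, terms and actions completes the proof. ∎

### C.2 Proof of Theorem 3

With probability at least $1-D$, the conclusions of Lemmas 5 and 6 hold for all $(h,s,j)$ and both batches. The complementary event contributes at most $HD$ to the expected gap. Put
$$\zeta=NH\Lambda^{3/2}\sqrt{D/m}+N^2H^2\Lambda^2D.$$

Since $\pi^\star$ is Markov perfect,
$$q_h^{V^\star,\pi^\star}(s)_{i,a}\le V^\star_{h,i}(s)=q_h^{V^\star,\pi^\star}(s)_{i,\circ}.$$
By Lemmas 4 and 5, each $Z^1_{h,s,j}$ contains a point within $O(\zeta/N)$ of the effect of $\pi^\star_{h,j}(\cdot|s)$. By Lemma 6, these points and $V^\star$ are feasible in Step 4 with $\eta=O(\zeta)$. So the optimal $\eta$ is $O(\zeta)$.

By Lemma 5 for both batches, the effect of $\bar\pi_{h,j}(\cdot|s)$ is within $O(\zeta/N)$ of $z_{h,s,j}$. Lemma 6 then gives
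$$q_h^{\hat V,\bar\pi}(s)_{i,a}-O(\zeta)\le\hat V_{h,i}(s)\le q_h^{\hat V,\bar\pi}(s)_{i,\circ}+O(\zeta).$$
Backward induction yields $V_{1,i}^{\dagger,\bar\pi_{-i}}\le\hat V_{1,i}+O(H\zeta)$ and $V_{1,i}^{\bar\pi}\ge\hat V_{1,i}-O(H\zeta)$. The gap is thus $O(H\zeta)$. ∎

### C.3 Proof of Corollary 1

*Lower bound.* The games of Theorems 1 and 2 can be padded with dummy players, steps and states. Theorem 1 with $T=1$ shows that $T^\star\ge1$.

We may assume $T^\star\le1/\varepsilon$. The hard games for $T=T^\star$ then have at most $A$ actions. Theorem 1 gives $T^\star=\widetilde\Omega(\min\{D/\varepsilon^2,\varepsilon^{-2/3}\})$.

If $T^\star\le S/C$, Theorem 2 also applies. The assumption $\varepsilon^2\log(2/\varepsilon)\le cD$ rules out its $\sqrt D$ branch, so $T^\star=\widetilde\Omega(\varepsilon^{-2/3})$. Combining these conclusions gives the bound.

*Upper bound.* For fixed $N$ and $H$, the stage-based algorithm of [13, Theorem 2] attains CCE-gap $\mathrm{polylog}(A,T)/T$ in every general-sum Markov game. It uses our feedback and output formats. Hence $T^\star=\widetilde O(1/\varepsilon)$.

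Next choose $m=\widetilde O(D/\varepsilon^2)$ so that the first term in Theorem 3 is at most $\varepsilon/2$. If the second term is also at most $\varepsilon/2$, then $T^\star=\widetilde O(S+D/\varepsilon^2)$. Otherwise $\varepsilon=\widetilde O(D)$, so $1/\varepsilon=\widetilde O(D/\varepsilon^2)$ and the previous bound suffices. ∎

## D Proof of Theorem 4

(a) Choose the games one at a time. Once the earlier games are fixed, the meta-learner's behavior on the next game is that of a randomized $T$-round learner. Apply Theorem 1 or Theorem 2 to this learner. The action sets and $\tilde\pi$ do not depend on the learner, so they are common to all $K$ games.

(b) Round every probability of $\tilde\pi$ up to a multiple of $D/A$ and renormalize. The resulting policy $\tilde\pi'$ satisfies $\tilde\pi'\ge\tilde\pi/(1+D)$ entrywise, so every game is $2D$-close to it. There are at most $M$ possible rounded policies.

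Treat these policies as the arms of Exp3 [2]. On each game, run Algorithm 1 from the chosen arm with parameter $2D$. Then compute the NE-gap of its output by backward induction, which takes $2H$ more rounds, and use it as the loss.

The randomness of Algorithm 1 can be drawn in advance for all arms and games, so the losses are oblivious. For such losses in $[0,H]$, Exp3 has expected regret $O(H\sqrt{KM\log M})$ against any fixed arm. Comparing with the arm $\tilde\pi'$ and applying Theorem 3 proves the claim. ∎
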